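# Opacity of nondeterministic transition systems: A rough observer approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yin and Zamani proved that opacity of a nondeterministic transition system (NTS) can be verified on its quotient by a secret-respecting bisimulation. For NTSs with finitely many inputs, we remove the bisimulation hypothesis by replacing the quotient with a *rough observer*. The resulting test is sound for every equivalence relation and exact under their hypothesis. It covers exact and approximate initial-state, current-state, $K$-step and infinite-step opacity. We then show that, with finitely many equivalence classes, the test subsumes two whole families of verification rules. The first consists of the equality-free first-order one-step conditions on sets of states that remain sound for time-varying systems. The second consists of the sound monadic second-order conditions on the unfolding of the system. The test has exactly the power of the first family and strictly more than the second. It does not certify every opaque NTS.

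## 1. Introduction

A system is opaque if no observation lets an intruder conclude that it was in a secret state. According to which instants are protected, one speaks of initial-state, current-state, $K$-step or infinite-step opacity. For finite systems these properties are decided by observer constructions [16, 20]. For infinite NTSs they are undecidable [4], which makes finite abstractions important.

Zhang, Yin and Zamani [22] introduced opacity-preserving (bi)simulation relations for this purpose. Their main theorem says that their infinite-step opacity-preserving (InfSOP) bisimulation relation preserves opacity, and they characterize the quotients that give such a relation. Yin, Zamani and Liu [21] obtained one-directional and approximate versions, which were extended to networks [10] and to pre-opacity [8]. See [19] for a recent overview. All these relations match transitions forward in time, in both directions between the two systems. Many opaque systems are not related in this way to any finite system.

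In this paper we ask how far such hypotheses can be weakened. To an *arbitrary* equivalence relation on the states we attach a graph called the rough observer. It records which classes the intruder's estimate meets, which classes it contains, and whether it contains the true state. We call it safe if the estimate cannot become empty. Assuming a finite input set, we prove the following.

1. The rough observer is safe if and only if the system stays opaque under all time-varying scramblings of states within their classes (Theorem 3.5). Safety therefore always implies opacity. The converse holds under a hypothesis weaker than that of [22] (Corollary 3.6). We also obtain a preservation theorem for a strictly more general relation between two NTSs (Theorem 3.8).
2. Take any notion of relation to a finite system that is defined by equality-free first-order conditions on one transition step and remains sound for time-varying systems. If it proves a system opaque, so does a finite rough observer. Conversely, every safe finite rough observer gives a proof of this kind (Theorem 4.2).
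3. A finite rough observer also succeeds whenever the unfolding of the system satisfies a monadic second-order (MSO) sentence that implies opacity on forests (Theorem 4.4). This covers the relations of [21, 22] to finite systems. Section 6 gives a system that is verified with four classes but by no such sentence.

These comparisons concern which systems can be verified, and not the cost of doing so. They do not cover methods that use predicates on *pairs* of concrete states, such as barrier certificates [11] and relational abstraction games [3].

Several ingredients come from earlier work. Lower and upper approximations of a set are due to Pawlak [14], and estimators that carry a reference state appear in [21]. Over- and under-approximations are combined in modal transition systems [9] and have been applied to opacity in [4, 6]. Backward simulations are treated in [12], and forward and backward under-approximations are combined in [2]. The closest optimality results that we know concern the $\mu$-calculus: maximal precision for fixed abstract states [18] and existence of finite abstractions [5]. Secrecy properties are in general not expressible in that logic [1]. Theorem 4.4 uses the composition method for MSO [17].

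Section 2 fixes notation. Section 3 introduces the rough observer and proves the preservation theorems. Section 4 compares it with the two families of rules. Section 5 treats algorithms and their limits, Section 6 gives the example, and Section 7 concludes.

## 2. Preliminaries

We write

- $\mathbb N=\{0,1,\dots\}$ and $[a,b]=\{a,\dots,b\}$ for $a,b\in\mathbb N$;
- $\rho(Z)$ for the image of a set $Z$ under a relation $\rho$;
- $[x]$ for the class of $x$ under an equivalence relation $\sim$ on $X$, and $X/{\sim}$ for the set of classes.

An equivalence relation has *finite index* if it has finitely many classes.

**Definition 2.1.** An NTS $\Sigma=(X,X_0,S,U,\to,Y,h)$ has a nonempty state set $X$, initial states $X_0\subseteq X$, secret states $S\subseteq X$, a finite input set $U$, transitions ${\to}\subseteq X\times U\times X$, a metric space $(Y,d)$ of outputs, and an output map $h:X\to Y$. It is an NFTS if $X$ is finite.

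Symbolic outputs carry the discrete metric. We denote by $\mathrm{Post}_u(Z)$ the set of $u$-successors of states in $Z$. A *path* of length $m$ is a sequence $x_0\xrightarrow{u_1}\cdots\xrightarrow{u_m}x_m$. It is a *run* if $x_0\in X_0$. Two states have the same *secrecy* if both or neither are secret.

**Definition 2.2** ([22, Definition 3.17]). A relation between the states of two NTSs with the same $U$ and $Y$ is an *InfSOP bisimulation relation* if

1. each initial state of either system is related to an initial state of the other with the same secrecy;
2. related states have equal outputs;
3. in each related pair, every $u$-successor of either state is related to a $u$-successor of the other with the same secrecy.

Deleting the pairs of different secrecy preserves these conditions, so we assume that there are none. By [22, Theorems 3.14 and 3.18, Corollary 3.19], InfSOP bisimilar systems agree on all four types of opacity. By [22, Theorem 3.22], the quotient map of an equivalence relation respecting outputs and secrecy is such a relation exactly when the equivalence relation is one.

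## 3. Opacity-Preserving Observers and Relations

### 3.1. Concepts of opacity

Fix a precision $\delta\ge0$ and a set $\Omega\subseteq\{(i,m)\in\mathbb N^2\mid i\le m\}$.

**Definition 3.1.** An *alibi* at instant $i$ for a run $x_0\dots x_m$ is a run $z_0\dots z_m$ over the same inputs such that $z_i\notin S$ and $d(h(x_t),h(z_t))\le\delta$ for all $t$. The NTS is *$(\Omega,\delta)$-opaque*, or simply *opaque*, if for every $(i,m)\in\Omega$, every run of length $m$ with $x_i\in S$ has an alibi at $i$.

The four *standard* sets $\Omega$ are given by $i=0$, by $i=m$, by $m-i\le K$, and by no restriction. They describe initial-state, current-state, $K$-step and infinite-step opacity. For $\delta=0$ and total systems, in which every input is enabled at every state, these are the notions of [22]. That paper reduces all systems to total ones. Unobserved inputs, as in [21], are modeled by merging all inputs into one.

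### 3.2. Rough observer

For $x\in X$ put
$$V_0(x)=\{z\in X\mid d(h(x),h(z))\le\delta\},\qquad V_1(x)=V_0(x)\setminus S.$$
A *configuration* is a pair $(x,Z)\in X\times2^X$. Intuitively, $x$ is the true state and $Z$ holds the current states of candidate alibis. A bit $b$ marks the protected instant, and it is *admissible* at $x$ if $b=0$ or $x\in S$.

The *$b$-initial* configurations are the pairs $(x,X_0\cap V_b(x))$ with $x\in X_0$ and $b$ admissible at $x$. There is a *step*
$$(x,Z)\xrightarrow{u,b}\bigl(x',\ \mathrm{Post}_u(Z)\cap V_b(x')\bigr)$$
whenever $x\xrightarrow{u}x'$ and $b$ is admissible at $x'$.

Let $\sim$ be any equivalence relation on $X$. It need not respect transitions, outputs or secrecy. The *profile* of $(x,Z)$ is $\pi(x,Z)=([x],f,A,B)$, where $f=1$ if $x\in Z$ and $f=0$ otherwise, and
$$A=\{e\in X/{\sim}\mid e\cap Z\ne\emptyset\},\qquad B=\{e\in X/{\sim}\mid e\subseteq Z\}.$$
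For configurations $\kappa,\hat\kappa$ with profiles $(c,f,A,B)$ and $(\hat c,\hat f,\hat A,\hat B)$, write $\kappa\sqsubseteq\hat\kappa$ if $c=\hat c$, $f\le\hat f$, $A\subseteq\hat A$ and $B\subseteq\hat B$.

A *rough $(i,m)$-path* is a sequence
$$\kappa_0\sqsubseteq\hat\kappa_0\xrightarrow{u_1,b_1}\kappa_1\sqsubseteq\hat\kappa_1\xrightarrow{u_2,b_2}\cdots\xrightarrow{u_m,b_m}\kappa_m \tag{3.1}$$
in which $\kappa_0$ is $b_0$-initial and $b_t=1$ exactly for $t=i$. We write $\kappa_t=(x_t,Z_t)$ and $\hat\kappa_t=(\hat x_t,\hat Z_t)$. The path *fails* if $Z_m=\emptyset$.

A *node* is a quadruple $p=(c,f,A,B)$ with $c\in X/{\sim}$, $f\in\{0,1\}$ and $B\subseteq A\subseteq X/{\sim}$. A *sample* of $p$ is a configuration $(x,Z)$ such that $x\in c$ and $Z$ consists of all states of the classes in $B$, a chosen state $z_e\in e$ for each $e\in A$, and also $x$ if $f=1$. Two facts follow directly.

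- **(S1)** Every sample $\hat\kappa$ of $\pi(\kappa)$ satisfies $\kappa\sqsubseteq\hat\kappa$.
- **(S2)** If $\kappa\sqsubseteq(x,Z)$, then $\pi(\kappa)$ has a sample $(x,W)$ with $W\subseteq Z$.

**Definition 3.2** (rough observer). The *rough observer* $O(\Sigma,\sim)$ is the following labeled graph on the nodes.

1. A node is $b$-initial if it is the profile of a $b$-initial configuration.
2. There is an edge $p\xrightarrow{u,b}p'$ if some sample of $p$ has a $(u,b)$-step to a configuration with profile $p'$.

An *$(i,m)$-path* in such a graph starts at a $b_0$-initial node and follows edges labeled $(u_1,b_1),\dots,(u_m,b_m)$, with $b_t=1$ exactly for $t=i$. It *fails* if its last node has $A=\emptyset$. The graph is *safe* if no $(i,m)$-path with $(i,m)\in\Omega$ fails.

**Proposition 3.3.** *The graph $O(\Sigma,\sim)$ has a failing $(i,m)$-path if and only if there is a failing rough $(i,m)$-path.*

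*Proof.* (only if:) Choose an initial configuration $\kappa_0$ witnessing the first node, and steps $\hat\kappa_t\to\kappa_{t+1}$ witnessing the edges. By (S1) they form a rough path, and it fails.

(if:) Given a failing path (3.1), we construct sets $W_t\subseteq Z_t$, starting with $W_0=Z_0$. If $W_t\subseteq Z_t$, then $(x_t,W_t)\sqsubseteq(\hat x_t,\hat Z_t)$. By (S2), the node $\pi(x_t,W_t)$ has a sample $(\hat x_t,\hat W_t)$ with $\hat W_t\subseteq\hat Z_t$. Put
$$W_{t+1}=\mathrm{Post}_{u_{t+1}}(\hat W_t)\cap V_{b_{t+1}}(x_{t+1}). \tag{3.2}$$
Then $W_{t+1}\subseteq Z_{t+1}$. The nodes $\pi(x_t,W_t)$ form an $(i,m)$-path, and $W_m=\emptyset$. ∎

### 3.3. Opacity-preserving equivalence relations

We next determine exactly what safety says about the system.

**Definition 3.4.** A *perturbation* of $\sim$ is a sequence $\rho=(\rho_t)_{t\in\mathbb N}$ of relations $\rho_t\subseteq{\sim}$ such that every state has a $\rho_t$-successor. It is a *scrambling* if every state also has a $\rho_t$-predecessor, for all $t$.

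The NTS $\Sigma^\rho$ has the states $(t,x,\hat x)$ with $(x,\hat x)\in\rho_t$. Such a state has the output and secrecy of $x$, and it is initial if $t=0$ and $x\in X_0$. The transitions are
$$(t,x,\hat x)\xrightarrow{u}(t+1,x',\hat x')\quad\text{whenever}\quad\hat x\xrightarrow{u}x'.$$

Thus the system arrives at $x$, is observed there, and departs from an equivalent state $\hat x$. The identity scrambling reproduces the runs of $\Sigma$. If $\sim$ respects outputs and secrecy, the scrambling $\rho_t={\sim}$ reproduces the behavior of the usual quotient.

**Theorem 3.5.** *Let $\Sigma$ be an NTS and $\sim$ any equivalence relation on its states. Then $O(\Sigma,\sim)$ is safe if and only if $\Sigma^\rho$ is opaque for every scrambling $\rho$ of $\sim$. In particular, if $O(\Sigma,\sim)$ is safe then $\Sigma$ is opaque.*

*Proof.* (only if:) Let $\rho$ be a scrambling and $(i,m)\in\Omega$. Consider a run $(t,x_t,\hat x_t)_{t\le m}$ of $\Sigma^\rho$ over $u_1\dots u_m$ with $x_i\in S$. Let $b_t=1$ exactly for $t=i$, and define
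$$Z_0=X_0\cap V_{b_0}(x_0),\qquad \hat Z_t=\rho_t(Z_t),\qquad Z_{t+1}=\mathrm{Post}_{u_{t+1}}(\hat Z_t)\cap V_{b_{t+1}}(x_{t+1}).$$

If $x_t\in Z_t$, then $\hat x_t\in\hat Z_t$. A class that meets $Z_t$ meets $\hat Z_t$, since every state has a $\rho_t$-successor in its class. A class contained in $Z_t$ is contained in $\hat Z_t$, since every state has a $\rho_t$-predecessor in its class. Hence $(x_t,Z_t)\sqsubseteq(\hat x_t,\hat Z_t)$, and we have a rough $(i,m)$-path.

By Proposition 3.3 there is $z_m\in Z_m$. Choose any $\rho_m$-successor $\hat z_m$ of it. Going backward, choose $(z_t,\hat z_t)\in\rho_t$ with $z_t\in Z_t$ and $\hat z_t\xrightarrow{u_{t+1}}z_{t+1}$. Since $Z_0\subseteq X_0$ and $Z_t\subseteq V_{b_t}(x_t)$, the sequence $(t,z_t,\hat z_t)_{t\le m}$ is an alibi at $i$.

(if:) Suppose that the observer is not safe. Take a failing rough path (3.1) with $(i,m)\in\Omega$. For $t<m$ define
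$$\rho_t=\{(z,\hat z)\mid z\sim\hat z,\ \text{and}\ z\in Z_t\Rightarrow\hat z\in\hat Z_t\}.$$
For $t\ge m$ let $\rho_t$ be the identity, and put $\hat x_m=x_m$.

We check that $\rho$ is a scrambling. Let $t<m$. A state outside $Z_t$ is its own successor. A state in $Z_t$ has a successor because its class meets $\hat Z_t$. A state in $\hat Z_t$ is its own predecessor. If $\hat z\notin\hat Z_t$, then $[\hat z]\not\subseteq\hat Z_t$, hence $[\hat z]\not\subseteq Z_t$, and any state of $[\hat z]\setminus Z_t$ is a predecessor of $\hat z$.

The first two components of the profiles show that $(x_t,\hat x_t)\in\rho_t$. So $(t,x_t,\hat x_t)_{t\le m}$ is a run of $\Sigma^\rho$ that is secret at $i$. Suppose that it has an alibi $(t,z_t,\hat z_t)_{t\le m}$. Then $z_0\in Z_0$. For $t<m$, the membership $z_t\in Z_t$ implies $\hat z_t\in\hat Z_t$, and hence $z_{t+1}\in Z_{t+1}$. This contradicts $Z_m=\emptyset$, so $\Sigma^\rho$ is not opaque. ∎

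It follows that refining $\sim$ preserves safety. We now show that the test loses nothing in the setting of [22].

A *marked trace* of a path consists of its input and output sequences and at most one mark. The mark names an instant and gives the secrecy of the state at that instant. Let $\mathrm{Fut}(x)$ be the set of marked traces of paths starting at $x$, and $\mathrm{Past}(x)$ the set of marked traces of runs ending at $x$.

**Corollary 3.6.** *Suppose that $\mathrm{Fut}$ is constant on every class of $\sim$, or that $\mathrm{Past}$ is constant on every class. Then $\Sigma$ is opaque if and only if $O(\Sigma,\sim)$ is safe. This applies in particular when $\sim$ respects secrecy and is an InfSOP bisimulation relation between $\Sigma$ and itself.*

*Proof.* Opacity depends only on the set of marked traces of runs. By Theorem 3.5, it suffices to show that no scrambling $\rho$ changes this set.

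In the first case, we claim that $(t,x,\hat x)$ and $x$ start the same marked traces of each length. This is clear for length zero, and paths of length zero also show that $x$ and $\hat x$ have the same output and secrecy. The middle entries of the $u$-successors of $(t,x,\hat x)$ are exactly the $u$-successors of $\hat x$. By induction, the marked traces of the next length from $(t,x,\hat x)$ are those from $\hat x$, and so those from $x$. Finally, the middle entries of the initial states are exactly $X_0$.

In the second case, we claim that the marked traces of runs ending at $(t,x,\hat x)$ are the elements of length $t$ of $\mathrm{Past}(x)$. This is clear for $t=0$. The last entries of the $u$-predecessors of $(t+1,x',\hat x')$ are exactly the $u$-predecessors of $x'$. Together with $\mathrm{Past}(x)=\mathrm{Past}(\hat x)$, this gives the induction step. Every state occurs as a middle entry at every time, so the claim suffices.

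For the last assertion, matching transitions one at a time shows that bisimilar states have the same set $\mathrm{Fut}$. ∎

### 3.4. Two-way simulation relation

Theorem 3.5 also yields preservation theorems for pairs of systems. The following relation mixes forward and backward matching, in the spirit of [2, 12].

**Definition 3.7** (two-way simulation relation). Let $\Sigma_j=(X_j,X_{j,0},S_j,U,\to_j,Y,h_j)$, $j=1,2$, and let $\varepsilon\ge0$. Consider relations $R,Q\subseteq X_1\times X_2$ and a division of $X_2$ into *forward* and *backward* states. Put $Q_a=\{x\mid(x,a)\in Q\}$. A set $Z\subseteq X_1$ *realizes* a forward state $a$ if $Z\cap Q_a\ne\emptyset$, and a backward state $a$ if $\emptyset\ne Q_a\subseteq Z$. These data form an *$\varepsilon$-two-way simulation relation* from $\Sigma_1$ to $\Sigma_2$ if

1. $d(h_1(x),h_2(a))\le\varepsilon$ for all $(x,a)\in R\cup Q$;
2. $R(S_1)\subseteq S_2$ and $Q(S_1)\subseteq S_2$;
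3. every state of $X_{1,0}$ is $R$-related to a state of $X_{2,0}$, and for $(x,a)\in R$ every $u$-successor of $x$ is $R$-related to a $u$-successor of $a$;
4. $X_{1,0}$ realizes every state of $X_{2,0}$;
5. if $Z$ realizes $a$ and $a\xrightarrow{u}_2a'$, then $\mathrm{Post}_u(Z)$ realizes $a'$.

Condition 5 is void if $Q_a=\emptyset$. Otherwise it says that $Q_{a'}\neq\emptyset$ and that $x\xrightarrow{u}_1x'$ holds under the following quantifiers over $x\in Q_a$ and $x'\in Q_{a'}$.

| | $a'$ forward | $a'$ backward |
|---|---|---|
| $a$ forward | $\forall x\,\exists x'$ | $\forall x\,\forall x'$ |
| $a$ backward | $\exists x\,\exists x'$ | $\forall x'\,\exists x$ |

**Theorem 3.8.** *If there is an $\varepsilon$-two-way simulation relation from $\Sigma_1$ to $\Sigma_2$ and $\Sigma_2$ is $(\Omega,\delta)$-opaque, then $\Sigma_1$ is $(\Omega,\delta+2\varepsilon)$-opaque.*

*Proof.* Call two states of $\Sigma_1$ equivalent if they have the same $R$-partners and the same $Q$-partners. Consider a rough path (3.1) of $\Sigma_1$ at precision $\delta+2\varepsilon$, with $(i,m)\in\Omega$.

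Since $x_t\sim\hat x_t$, condition 3 gives a run $a_0\dots a_m$ of $\Sigma_2$ over the same inputs with $(x_t,a_t)\in R$. By condition 2 we have $a_i\in S_2$, so this run has an alibi $a'_0\dots a'_m$ at $i$. Conditions 1 and 2 and the triangle inequality give $Q_{a'_t}\subseteq V_{b_t}(x_t)$.

A set realizing $a'_t$ therefore still does so after intersection with $V_{b_t}(x_t)$. Also, if $Z_t$ realizes $a'_t$ then so does $\hat Z_t$, because $Q_{a'_t}$ is a union of classes. By conditions 4 and 5 and induction, $Z_t$ realizes $a'_t$ for all $t$. Hence $Z_m\ne\emptyset$, and Proposition 3.3 and Theorem 3.5 finish the proof. ∎

An InfSOP bisimulation relation is a $0$-two-way simulation relation in each direction: use it as both $R$ and $Q$, and declare all states forward. So Theorem 3.8 contains [22, Theorem 3.18 and Corollary 3.19].

## 4. Relationship Between Different Notions of Abstraction

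One could go on inventing weaker relations. In this section we show that, within two large families, no new definition verifies more systems than the rough observer. The starting point is that a relation between $\Sigma$ and a fixed NFTS with $k$ states is just a list of $k$ subsets of $X$. Its defining conditions form a sentence about these subsets.

### 4.1. One-step rules

An NTS is *layered* if $X$ is a disjoint union of sets $X^0,X^1,\dots$, with $X_0\subseteq X^0$ and with each transition leading from some $X^t$ to $X^{t+1}$. This is the usual way to write a time-varying system as an NTS.

**Definition 4.1.** A *one-step rule* is a pair $(\psi_0,\psi_1)$ of first-order sentences without equality. The variables have two sorts, *source* and *target*. The permitted atoms are

- $S(v)$, $P_1(v),\dots,P_k(v)$ and $h(v)\in D_1,\dots,h(v)\in D_r$, for $v$ of either sort and fixed sets $D_j\subseteq Y$;
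- $x\xrightarrow{u}x'$, for a source $x$ and a target $x'$;
- $d(h(x'),h(z'))\le\delta$, for targets $x',z'$.

The sentence $\psi_0$ has only target variables, and it may also use $X_0(x')$.

Sets $P_1,\dots,P_k\subseteq X$ *satisfy* the rule if both sentences hold with both sorts ranging over $X$. In a layered NTS they satisfy it *layerwise* if $\psi_0$ holds on $X^0$ and, for every $t$, $\psi_1$ holds with sources in $X^t$ and targets in $X^{t+1}$. The rule is *sound* if every layered NTS in which some sets satisfy it layerwise is opaque.

There is no bound on the number or alternation of quantifiers. For example, two-way simulation to a fixed opaque NFTS is a one-step rule, by the table above. It is sound at precision $\delta+2\varepsilon$, because the induction in Theorem 3.8 applies to an ordinary run with $Q_a\cap X^t$ in place of $Q_a$ at time $t$.

**Theorem 4.2.**

1. *Suppose that $P_1,\dots,P_k$ satisfy a sound one-step rule in $\Sigma$. Let $x\sim z$ mean that $x$ and $z$ belong to the same sets among $S$, the $P_j$ and the $h^{-1}(D_j)$. Then $O(\Sigma,\sim)$ is safe.*
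2. *For each $n$ there is a finite list of sound one-step rules, depending only on $n,U,\Omega,\delta$, with the following property. Sets $P_1,\dots,P_n$ satisfy one of these rules in $\Sigma$ if and only if they are the $n$ classes of an equivalence relation whose rough observer is safe.*

*Proof.* (1) Let $\rho$ be a scrambling of $\sim$. The NTS $\Sigma^\rho$ is layered by its time entry. Put $(t,x,\hat x)$ in the $j$th set when $x\in P_j$. For layers $t$ and $t+1$, consider the maps
$$(t,x,\hat x)\mapsto\hat x\ \text{ on sources},\qquad (t+1,x',\hat x')\mapsto x'\ \text{ on targets}.$$
Both are onto $X$, since $\rho$ is a scrambling. They preserve the truth value of every atom. For unary atoms on sources this follows from $x\sim\hat x$, and for the other atoms it is the definition of $\Sigma^\rho$.

By induction on formulas, with surjectivity used at the quantifiers, the maps preserve the truth value of every formula without equality. So $\psi_1$ holds between the two layers. The target map on layer $0$ gives $\psi_0$ in the same way. By soundness $\Sigma^\rho$ is opaque, and Theorem 3.5 applies.

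(2) Index the classes by $[1,n]$. For a node $p=(c,f,A,B)$ and a formula $\theta(z')$, let $\mathrm{Prof}_p(x',\theta)$ be the conjunction of the following:

- $P_c(x')$;
- $\theta(x')$ if $f=1$, and its negation otherwise;
- $\exists z'(P_e(z')\wedge\theta(z'))$ for $e\in A$, and its negation for $e\notin A$;
- $\forall z'(P_e(z')\Rightarrow\theta(z'))$ for $e\in B$, and its negation for $e\notin B$.

Let $\mathrm{Init}_{b,p}$ say that there is $x'\in X_0$, with $b$ admissible at $x'$, that satisfies $\mathrm{Prof}_p(x',\theta)$ for $\theta(z')=X_0(z')\wedge z'\in V_b(x')$.

Let $\mathrm{Edge}_{p,u,b,p'}$ say that there are sources $x\in P_c$ and $z_e\in P_e$ ($e\in A$), and a target $x'$, such that $x\xrightarrow{u}x'$, the bit $b$ is admissible at $x'$, and $\mathrm{Prof}_{p'}(x',\theta)$ holds. Here $\theta(z')$ is
$$z'\in V_b(x')\wedge\Bigl(\bigvee_{e\in A}z_e\xrightarrow{u}z'\ \vee\ \bigvee_{e\in B}\exists z\,\bigl(P_e(z)\wedge z\xrightarrow{u}z'\bigr)\ \vee\ x\xrightarrow{u}z'\Bigr),$$
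with the last disjunct omitted if $f=0$. These sentences use only permitted atoms, and they define the initial nodes and the edges of the rough observer.

The list has one rule for each safe labeled graph $G$ on the nodes. Both sentences of the rule say that $P_1,\dots,P_n$ partition each of their sorts into nonempty sets. In addition, $\psi_0$ asserts $\neg\mathrm{Init}_{b,p}$ whenever $p$ is not $b$-initial in $G$, and $\psi_1$ asserts $\neg\mathrm{Edge}_{p,u,b,p'}$ for every edge absent from $G$. In $\Sigma$, the rule says that the sets form a partition whose observer is a subgraph of $G$. A subgraph of a safe graph is safe, so the list has the stated property.

It remains to prove soundness. Suppose that the rule for $G$ holds layerwise in a layered NTS. Take a run $x_0\dots x_m$ with $x_i\in S$ and $(i,m)\in\Omega$, and let $b_t=1$ exactly for $t=i$. Compute profiles and samples at time $t$ inside the layer $X^t$.

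Put $W_0=X_0\cap V_{b_0}(x_0)$. Given $W_t$, use (S2) to choose a sample $(x_t,\hat W_t)$ of $\pi(x_t,W_t)$ with $\hat W_t\subseteq W_t$, and define $W_{t+1}$ by (3.2). By the rule, the profiles $\pi(x_t,W_t)$ form an $(i,m)$-path of $G$. Hence $W_m\ne\emptyset$. Tracing a state of $W_m$ backward through the sets $W_t$ gives an alibi. ∎

Part (1) needs no new sets of states. The partition generated by the data of the competing rule already suffices.

### 4.2. Unfolding rules

The second family allows conditions on arbitrarily many steps, including fixed-point conditions and conditions that count successors up to a threshold.

A *forest* is an NTS in which each state is the endpoint of exactly one run. The *unfolding* $\mathrm{Unf}(\Sigma)$ is the forest whose states are the runs of $\Sigma$. Runs of length zero are initial, a transition extends a run by one step, and a run has the output and secrecy of its last state. Recall that MSO extends first-order logic with equality by quantifiers over sets of states.

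**Definition 4.3.** An *unfolding rule* is an MSO sentence $\varphi$ over the predicates $X_0$, $S$, $\xrightarrow{u}$ ($u\in U$) and finitely many predicates $h(v)\in D_j$ with $D_j\subseteq Y$. It is *sound* if every forest satisfying $\varphi$ is opaque.

Fix an opaque NFTS and any of the types of relation in [21, 22]. The statement that there is such a relation with this NFTS is an MSO sentence, in which the $D_j$ are points or balls. Totality can be added to the sentence where it is assumed. The sentence is sound whenever the relation preserves the notion of opacity in question. If it holds in $\Sigma$, then it holds in $\mathrm{Unf}(\Sigma)$: relate each run to the partners of its last state.

We use the following standard fact of the composition method [17]. A subtree consists of a node and all its descendants, and it is regarded as a forest with that node initial.

> **Replacement.** In a forest, replace each member of an arbitrary family of disjoint subtrees by a tree satisfying the same MSO sentences of quantifier rank at most $q$. The resulting forest satisfies the same sentences of rank at most $q$ as the original.

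Indeed, in the $q$-round Ehrenfeucht–Fraïssé game, Duplicator copies moves outside the subtrees and follows a winning strategy inside each one. These strategies match root with root, and only the roots are adjacent to the outside.

**Theorem 4.4.** *Suppose that $\mathrm{Unf}(\Sigma)$ satisfies a sound unfolding rule $\varphi$. Then there is an equivalence relation $\sim$ on $X$, of finite index bounded in terms of $\varphi$ and $|U|$, such that $\Sigma^\rho$ is opaque for every perturbation $\rho$ of $\sim$. In particular, $O(\Sigma,\sim)$ is safe.*

*Proof.* Let $q\ge1$ bound the quantifier rank of $\varphi$. Let $T_x$ be the unfolding of $\Sigma$ with initial set $\{x\}$. Put $x\sim z$ if $T_x$ and $T_z$ satisfy the same sentences of rank at most $q$ over the predicates of Definition 4.3. Up to logical equivalence there are finitely many such sentences, which bounds the index. Since $q\ge1$, equivalent states agree on $S$ and on each $h^{-1}(D_j)$.

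Let $\rho$ be a perturbation and $(i,m)\in\Omega$. Consider a run $(t,x_t,\hat x_t)_{t\le m}$ of $\Sigma^\rho$ over $u_1\dots u_m$ with $x_i\in S$. For each $t\le m$, choose a function $g_t:X\to X$ whose graph lies in $\rho_t$ and which satisfies $g_t(x_t)=\hat x_t$.

For $k\in[0,m]$, let $F_k$ be the forest of all finite sequences $z_0v_1z_1\dots v_\ell z_\ell$ with $z_0\in X_0$ such that, for $t<\ell$,
$$g_t(z_t)\xrightarrow{v_{t+1}}z_{t+1}\ \text{ if }t<k,\qquad z_t\xrightarrow{v_{t+1}}z_{t+1}\ \text{ if }t\ge k.$$
Initial states, transitions, outputs and secrecy are defined as in the unfolding. Then $F_0=\mathrm{Unf}(\Sigma)$ satisfies $\varphi$.

For $k<m$, the forests $F_k$ and $F_{k+1}$ agree down to depth $k$. Consider a node of depth $k$ ending in $z$. Its subtree in $F_k$ is a copy of $T_z$. Its subtree in $F_{k+1}$ is a copy of $T_{g_k(z)}$, except that the root has the output and secrecy of $z$. Since $z\sim g_k(z)$, this exception changes no predicate, and the two subtrees satisfy the same sentences of rank at most $q$. Applying the replacement fact $m$ times shows that $F_m$ satisfies $\varphi$. Hence $F_m$ is opaque.

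The prefixes of $x_0u_1x_1\dots u_mx_m$ form a run of $F_m$ that is secret at $i$. Let an alibi for it end at the node $z_0u_1z_1\dots u_mz_m$. Then $(t,z_t,g_t(z_t))_{t\le m}$ is an alibi in $\Sigma^\rho$. So $\Sigma^\rho$ is opaque, and the last assertion follows from Theorem 3.5. ∎

### 4.3. Implication relationship

**Theorem 4.5.** *For an NTS $\Sigma$, consider the following statements.*

- *(a) $\Sigma$ is InfSOP bisimilar to an opaque NFTS.*
- *(b) $\mathrm{Unf}(\Sigma)$ satisfies a sound unfolding rule.*
- *(c) Some subsets of $X$ satisfy a sound one-step rule.*
- *(d) For some $\sim$ of finite index, $\Sigma^\rho$ is opaque for all scramblings $\rho$ of $\sim$.*
- *(e) For some $\sim$ of finite index, $O(\Sigma,\sim)$ is safe.*
- *(f) $\Sigma$ is opaque.*

*For all $\Omega$ and $\delta$,*
$$\text{(a)}\Rightarrow\text{(b)}\Rightarrow\text{(c)}\Leftrightarrow\text{(d)}\Leftrightarrow\text{(e)}\Rightarrow\text{(f)}.$$
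*For $\delta=0$ and each standard $\Omega$, none of the three one-way implications can be reversed.*

*Proof.* The implication (a)⇒(b) follows from Theorem 3.8 and the discussion after Definition 4.3. Theorem 4.4 gives (b)⇒(e), Theorem 4.2 gives (c)⇔(e), and Theorem 3.5 gives (d)⇔(e)⇒(f). Section 6 shows that (e) does not imply (b) and that (b) does not imply (a).

To separate (f) from (d), take one input and two rays $p_0\to p_1\to\cdots$ and $q_0\to q_1\to\cdots$. The initial states are $p_0,q_0$, and the secret states are the $p_t$. Let $h(p_t)=h(q_t)$ be $1$ if $t$ is a square and $0$ otherwise. This NTS is opaque.

If $\sim$ has finite index, then $p_s\sim p_t$ for some $s<t$. Let $\rho_s$ be the transposition of these two states, and let the other relations of $\rho$ be the identity. The output sequence is not eventually periodic, so $h(p_{t+j})\ne h(q_{s+j})$ for some $j\ge1$. The secret run of length $s+j$ in $\Sigma^\rho$ then has no alibi at any instant. Each standard $\Omega$ contains a pair $(i,s+j)$, so (d) fails. ∎

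## 5. Verification of Opacity Using Rough Observers

In this section $\Omega$ is standard.

**Proposition 5.1.** *If $\sim$ has $n$ classes, then $O(\Sigma,\sim)$ has $2n3^n$ nodes, and its safety can be checked in time linear in the size of the graph. The graph is computable whenever $X$, $X_0$, $S$, the transitions, the classes and the relation $d(h(x),h(z))\le\delta$ are given by formulas in a structure with decidable first-order theory.*

*Proof.* There are $3^n$ pairs $B\subseteq A$. The graph is obtained by evaluating the sentences $\mathrm{Init}$ and $\mathrm{Edge}$ from the proof of Theorem 4.2.

To check safety, collect the $1$-initial nodes. Except for initial-state opacity, also collect the targets of bit-$1$ edges whose sources are reachable from $0$-initial nodes along bit-$0$ edges. From the collected nodes, run a breadth-first search along bit-$0$ edges for a node with $A=\emptyset$. The depth is limited to $0$ for current-state opacity and to $K$ for $K$-step opacity, and is unlimited otherwise. ∎

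This applies to semialgebraic and Presburger-definable systems and partitions. The conclusion of [22] points out the difficulty of checking whether a suitable equivalence relation exists. For systems with decidable MSO theory, such as pushdown systems [13], the search can be automated.

**Theorem 5.2.** *Let $Y$ be finite, with the relation $d(y,y')\le\delta$ given. Let $\Sigma$ be given with a decision procedure for its MSO theory, including a predicate for each output.*

1. *For each $n$, it is decidable whether some equivalence relation with $n$ classes has a safe rough observer.*
2. *There is a procedure that correctly decides opacity whenever it halts, and that halts exactly when $\Sigma$ is not opaque or satisfies (e). In particular, it halts whenever a sound one-step rule or a sound unfolding rule proves $\Sigma$ opaque.*

*Proof.* The safety check of Proposition 5.1 makes the list in Theorem 4.2(2) computable. The existence of sets $P_1,\dots,P_n$ satisfying a rule in the list is one MSO sentence, which proves (1).

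The existence of a violation of opacity of length at most $n$ is a first-order sentence. Test both sentences for $n=1,2,\dots$ and stop when one of them holds. Theorem 4.5 gives (2). ∎

Some restriction on the rules is necessary for any result of this kind. If the MSO sentence may speak about $\Sigma$ itself rather than its unfolding, no effective method covers all sound sentences.

**Proposition 5.3.** *Consider current-state opacity with $\delta=0$, and inputs as in Theorem 5.2. No procedure both declares only opaque systems opaque and declares opaque every system that satisfies an MSO sentence all of whose models are opaque.*

*Proof.* Consider context-free grammars with terminals $\Lambda$, nonterminals $\Gamma$, start symbol $\gamma_0$, and productions of the form $\gamma\to av$ with $a\in\Lambda$ and $v\in\Gamma^*$. Whether such a grammar generates $\Lambda^+$ is undecidable [7]. The negative instances are recursively enumerable, so the positive ones are not.

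Given a grammar, build an NTS with one output and inputs $\Lambda\cup\Gamma\cup\{\#\}$. Its states are the words $w\in\Gamma^*$, copies $\bar w$ of these words, and a state $s$. The initial states are $\gamma_0$, $s$ and the empty word. Only the empty word is non-secret. The transitions are
$$\gamma w\xrightarrow{a}vw\ \text{ for each production }\gamma\to av,\qquad s\xrightarrow{a}s,\qquad \bar w\xrightarrow{\gamma}\overline{\gamma w},\qquad \bar w\xrightarrow{\#}w.$$
No run visits a barred state. The runs from $\gamma_0$ to the empty word are the leftmost derivations. So the NTS is opaque exactly when the grammar generates $\Lambda^+$.

The NTS is definable in two copies of the full $\Gamma$-ary tree and one extra point. Its MSO theory is therefore decidable, uniformly in the grammar [15]. It is also characterized up to isomorphism by one MSO sentence, which says the following:

- the states with an outgoing $\#$-transition form a full $\Gamma$-ary tree under the $\Gamma$-transitions;
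- the $\#$-transitions map this tree bijectively onto all but one of the other states;
- the remaining transitions, $X_0$ and $S$ are as defined above in terms of the tree.

If the NTS is opaque, so is every model of this sentence. A procedure as in the statement would thus semi-decide the positive instances, which is impossible. ∎

## 6. Example

Let $\delta=0$, let $\Omega$ be standard, and let $\alpha$ be irrational. Consider the total NTS $\Sigma$ with one input and
$$X=X_0=\{0,1,2\}\times[0,1),\qquad S=\{1\}\times[0,1),$$
where $[0,1)$ is the real interval. The first coordinate is the *mode*. With arithmetic modulo $1$, the transitions are
$$(0,x)\to(0,x+\alpha),\qquad (1,x)\to(1,x+\alpha),\qquad (2,x)\to(2,2x),$$
together with a transition from each state of mode $0$ to each state of modes $1$ and $2$. The outputs are
$$h(0,x)=\lfloor2x\rfloor,\qquad h(1,x)=h(2,x)=2+\lfloor2x\rfloor.$$

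**Four classes suffice.** Let $M$ be the set of states of mode $0$. For $y=2,3$, let $N_y$ be the set of states of mode $2$ with output $y$. Take the classes $M,S,N_2,N_3$. We claim that every configuration $(x,Z)$ on a rough path satisfies
$$x\in M\cap Z,\qquad\text{or}\qquad x\notin M\text{ and }Z\text{ contains }N_2\text{ or }N_3. \tag{6.1}$$

This holds initially and is preserved by $\sqsubseteq$. Consider a step from such a configuration to $(x',Z')$. If $x'\in M$, then $x\in M\cap Z$ and the bit is $0$, so $x'\in Z'$. If $x'\notin M$, note that $\mathrm{Post}(Z)\supseteq N_2\cup N_3$ in both cases of (6.1), so $Z'\supseteq N_{h(x')}$. This proves the claim. No rough path fails, so the observer is safe and $\Sigma$ has all four types of opacity.

**No unfolding rule suffices.** For each $p\ge1$, the multiples of $p\alpha$ are dense modulo $1$. Hence there is $\ell$ such that, for every $x$,
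$$\{x,x+p\alpha,\dots,x+\ell p\alpha\}\ \text{ meets both halves of }[0,1). \tag{6.2}$$
In particular, no output sequence of mode $1$ is eventually periodic. Its shifts are then distinct, so mode $1$ produces infinitely many infinite output sequences.

Suppose that (b) holds, and take $\sim$ from Theorem 4.4. In each class that meets mode $2$, choose a representative of mode $2$. Let $\rho_0$ send each state of mode $2$ to its representative and fix all other states. Let $\rho_t$ be the identity for $t\ge1$.

In $\Sigma^\rho$, the runs starting in mode $2$ produce prefixes of only finitely many infinite sequences. So some finite run in mode $1$ has an output sequence produced by none of them. This run is secret at every instant. An alibi cannot start in mode $0$, because of the first output, or in mode $1$, because it would stay secret. Hence $\Sigma^\rho$ is not opaque, which contradicts Theorem 4.4. Thus (e) does not imply (b).

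**Unfolding rules exceed bisimulation.** Let $\Sigma'$ be obtained by setting $h=2$ on modes $1$ and $2$. Its unfolding satisfies the sentence saying that

- secret states, and successors of states with output $2$, have output $2$;
- there is a set $N$ of non-secret states with output $2$ that contains an initial state, such that every state that lies in $N$ or has output different from $2$ has a successor in $N$.

The runs ending in mode $2$ serve as $N$. The sentence is sound: an alibi follows the given run until just before its first output $2$, and lies in $N$ from that instant on. So $\Sigma'$ satisfies (b).

The output sequences of $\Sigma'$ over $\{0,1\}$ form an infinite language closed under taking factors. If it were regular, it would contain all powers of some nonempty word, contrary to (6.2). Bisimilar systems have the same output sequences, so (a) fails for $\Sigma'$.

**Two-way simulation exceeds bisimulation.** Delete mode $0$ from $\Sigma$. The argument above still shows that (b) fails, and hence that (a) fails. Consider the NFTS with states $(j,y)\in\{1,2\}\times\{2,3\}$, all initial, with output $y$, secret for $j=1$, and with all transitions $(j,y)\to(j,y')$. It is opaque. Let $R$ send each state to its mode and output, put $Q_{(j,y)}=N_y$, and declare all four states backward. This is a $0$-two-way simulation relation, so Theorem 3.8 applies.

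## 7. Conclusion

We replaced the quotient by an opacity-preserving bisimulation with the rough observer of an arbitrary equivalence relation. For NTSs with finitely many inputs, its safety is equivalent to opacity under all scramblings. Finite rough observers verify exactly the systems verified by equality-free one-step rules that are sound for time-varying systems. They verify strictly more than sound MSO conditions on the unfolding.

The method remains incomplete for opacity itself, as the two rays in the proof of Theorem 4.5 show. That system is easily handled by a predicate on pairs of states. We do not know whether a useful family of rules with such predicates admits a comparable optimal test.
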